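# A Short Proof for the Repeated-Task Canadian Traveler Problem on Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated-task Canadian Traveler Problem, $n$ agents cross a graph with randomly blocked edges one after another. They share their observations and aim to minimize their expected total cost. Bnaya, Felner, Fried, Maksin and Shimony found an optimal policy for graphs made of disjoint, independently blocked source-target paths, one of them surely open, where agents observe nothing at the target. The first agent tries the paths in order of a cost-to-probability ratio, and the others follow it. We give a short, self-contained proof of this theorem, based on comparing a run of a policy with the run in which one path has been cleared of blockages. In the same model, the proof also establishes their conjecture that interleaving the agents' moves brings no gain.

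## Introduction

The Canadian Traveler Problem (CTP) (Papadimitriou and Yannakakis 1991) asks how to reach a target cheaply when edges may be blocked and a blockage is discovered only on arrival at the edge. Minimizing the expected cost is PSPACE-hard in general (Fried et al. 2013), which motivates the study of special graphs such as unions of disjoint paths (Nikolova and Karger 2008). On these graphs, a single agent should try the paths in a fixed, easily computed order (Bnaya, Felner, and Shimony 2009).

With several agents there are more options. An early agent might explore for the benefit of later ones, and a later agent might look for a better route than the one already found. The main theorem of Bnaya et al. (2011, Theorem 2) says that on disjoint paths, in the model recalled below, neither option is needed. Their proof starts from the single-agent theorem and proceeds by induction on $n$. The inductive step, given there in outline, takes an extremal optimal policy and modifies it in one of two ways, by swapping two paths or by replacing a subtree.

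This paper replaces that argument with one lemma and one chain of inequalities. We show that every policy costs at least the expected minimum ratio of an open path, and that the proposed policy costs exactly that much. A bound of this form is the basis of the analysis of Pandora's box problem by Kleinberg, Waggoner, and Weyl (2016), from which we borrow the accounting. The step added here is a direct way to charge arbitrary walks, including partial explorations, to whole paths. No earlier result is used, not even the single-agent theorem.

## Variants of the Problem

We are given an undirected graph with a source $s$, a target $t$, and finite edge costs $w(e)\ge 0$. Each edge is blocked with a known probability, independently of the others, and its status never changes. A *weather* is an assignment of statuses to all edges that has positive probability.

Agents $A_0,\dots,A_{n-1}$, where $n\geq 1$, start at $s$. Each crossing of an unblocked edge $e$ costs $w(e)$. An agent at a vertex other than $t$ observes the incident edges, and all observations are shared. As in (Bnaya et al. 2011), an agent that reaches $t$ leaves the game: it neither moves on nor observes anything there.

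**Repeated-task CTP.** In CTP-REP($n$), each agent starts only after its predecessor has reached $t$.

**Interleaved CTP.** In CTP-MULTI($n$), the agents take turns and may pass at no cost, so their moves can be interleaved in any order. Every policy for CTP-REP($n$) is thus also a policy for CTP-MULTI($n$).

A *policy* chooses the next action from the history of actions and observations. In every weather it must bring all agents to $t$ in finitely many steps. We write $C_\pi(\omega)$ for the total cost of policy $\pi$ in weather $\omega$, and $c(\pi)=E[C_\pi]$. It suffices to consider deterministic policies, since the expected cost of a randomized policy is an average of theirs.

## Results on Disjoint Paths

From now on the graph consists of $s$-$t$ paths $I_0,\dots,I_{k-1}$ that meet only at $s$ and $t$. The two variants are then called CTP-DISJ-REP($n$) and CTP-DISJ-MULTI($n$).

The edges of $I_i$, in order from $s$, are $e_{i,0},e_{i,1},\dots$. Let $W_i$ be the cost of the whole path, and let $W_{i,j}=\sum_{l<j}w(e_{i,l})$. A path is *open* if none of its edges is blocked, and *blocked* otherwise. Let $Q_i$ be the probability that $I_i$ is open. As in the original theorem, some path has $Q_i=1$, so that $t$ is always reachable.

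### The followers-committing policy

An agent *tries* a path by walking along it until it reaches $t$, or until it meets a blocked edge, in which case it returns to $s$. If $A_0$ tries $I_i$ and the other agents follow upon success, the cost is

$$
X_i=\begin{cases} nW_i & \text{if } I_i \text{ is open},\\ 2W_{i,j} & \text{if } e_{i,j} \text{ is the first blocked edge of } I_i.\end{cases}
$$

The *ratio* of $I_i$ is

$$
D_i=\frac{E[X_i]}{Q_i},
$$

which is $E[TRY_n(I_i)]/Q_i$ in the notation of Bnaya et al. (2011). If $Q_i=0$ we put $D_i=\infty$. All sums over $i$ below run over the paths with $Q_i>0$.

**Definition 1** *Number the paths so that $D_0\le\dots\le D_{k-1}$, breaking ties arbitrarily. In the policy $\pi^*$, agent $A_0$ tries $I_0,I_1,\dots$ until it reaches $t$. The other agents then take the successful path, one after another.*

### Repeated CTP on disjoint paths

Fix any policy $\pi$, interleaved or not. An agent that enters $t$ through a path has crossed all of its edges, so that path is open. Among the paths through which agents enter $t$ in weather $\omega$, call the one with the least $W_i$ the *winner*, breaking ties by smallest index. Denote its index by $J(\omega)$.

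**Definition 2** *For a path $I_i$ with $Q_i>0$, let $\omega^i$ be the weather obtained from $\omega$ by unblocking all edges of $I_i$. Let*

$$
S_i=\{\omega : J(\omega^i)=i\}
$$

*be the event that $I_i$ would win if it were open.*

The event $S_i$ depends only on the edges outside $I_i$. Also, the winner is open, and $\omega^i=\omega$ when $I_i$ is open. Hence

$$
J=i \iff S_i \text{ occurs and } I_i \text{ is open}. \tag{1}
$$

The next lemma says that $\pi$ pays the full price of trying every path that would have won.

**Lemma 1** *In every weather, $C_\pi\ge\sum_i \mathbf 1_{S_i}X_i$.*

**Proof:** Fix a weather $\omega$. Each agent crosses an open path of cost at least $W_J$, so the moves on open paths cost at least $nW_J=X_J$. By (1), this is the entire contribution of the open paths to the sum. Since the paths share no edges, it remains to show that the moves on each blocked path $I_i$ with $\omega\in S_i$ cost at least $X_i$.

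Let $e_{i,j}$ be the first blocked edge of such a path, and let $v$ be its endpoint on the side of $s$. Suppose that no agent is ever at $v$. Agents neither leave $t$ nor observe from it, so no agent observes $e_{i,j}$ or any later edge of $I_i$. All other edges have the same status in $\omega$ and $\omega^i$. The policy therefore makes the same observations and moves in both weathers, and $J(\omega)=J(\omega^i)=i$. This is impossible, because $I_i$ is blocked in $\omega$.

So some agent visits $v$. As $e_{i,j}$ is blocked, this agent must return to $s$ in order to reach $t$. Its moves on $I_i$ cost at least $2W_{i,j}=X_i$. □

**Theorem 1** *In the disjoint-path model above, every policy $\pi$ for $n$ agents, interleaved or not, satisfies*

$$
c(\pi)\ \ge\ E\Big[\min_{i:\ I_i\text{ open}} D_i\Big]\ =\ c(\pi^*).
$$

*In particular, $\pi^*$ is optimal for CTP-DISJ-REP($n$).*

**Proof:** The event $S_i$ is independent of the edges of $I_i$, and hence of $X_i$. By (1) we also have $\Pr(J=i)=\Pr(S_i)Q_i$. Taking expectations in Lemma 1 gives

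$$
c(\pi)\ \ge\ \sum_i \Pr(S_i)\,E[X_i]\ =\ \sum_i\Pr(J=i)\,D_i\ =\ E[D_J]\ \ge\ E\Big[\min_{i:\ I_i\text{ open}} D_i\Big], \tag{2}
$$

where the last step holds because the winner is open.

Now take $\pi=\pi^*$. The winner is the first open path in the order, so the last inequality in (2) is an equality. The event $S_i$ says that $I_0,\dots,I_{i-1}$ are all blocked, which is exactly when $A_0$ tries $I_i$. Hence $C_{\pi^*}=\sum_i\mathbf 1_{S_i}X_i$, and the first inequality is an equality too. □

This completes the proof of Theorem 2 of Bnaya et al. (2011). The case $n=1$ is the single-agent theorem of Bnaya, Felner, and Shimony (2009).

**Example 1** *Let $I_0=(s,v,t)$, where $(s,v)$ costs 1 and is never blocked, and $(v,t)$ costs 0 and is blocked with probability $3/4$. Let $I_1$ be a single edge of cost 2 that is never blocked. The ratios are $n+6$ and $2n$, so for $n\ge 6$ it is optimal to try $I_0$ first.*

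*To illustrate the lemma, suppose instead that $A_0$ takes $I_1$, that $A_1$ tries $I_0$ and then $I_1$ if necessary, and that the rest follow $A_1$. Then $S_0$ always occurs, and $S_1$ occurs when $I_0$ is blocked. If $I_0$ is open, the run costs $n+1$ and the lemma charges $n$. Otherwise both amounts are $2n+2$.*

### Interleaved CTP on disjoint paths

Bnaya et al. (2011) conjectured the following on the basis of experiments.

**Corollary 1** *In the model above, every optimal policy for an instance of CTP-DISJ-REP($n$) remains optimal in CTP-DISJ-MULTI($n$).*

**Proof:** By Theorem 1, such a policy has expected cost $c(\pi^*)$, and no interleaved policy costs less. □

## Discussion

**The assumptions.** Independence is used in two places: to ensure that $\omega^i$ has positive probability, and to separate $S_i$ from the edges of $I_i$. Both require only that the paths be mutually independent. Theorem 1 and Corollary 1 therefore hold, with the same proofs, under arbitrary dependence among the edges within each path.

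The convention that nothing is observed at $t$ is needed for the theorem itself. In the graph of Example 1 with $n=2$, the ratio rule sends both agents along the single edge, at total cost 4. If the first agent could see $(v,t)$ from $t$, the second could use the two-edge path exactly when it is open, for an expected total of $15/4$.

**Earlier work.** The chain (2) follows the amortization argument of Kleinberg, Waggoner, and Weyl (2016) for the search rule of Weitzman (1979). That argument is related to the proof of the Gittins index theorem by Weber (1992). A path differs from one of Weitzman's boxes because it can be explored in part and revisited, at a cost that depends on the agents' positions. Multi-stage versions of the box problem are solved by assigning an index to every intermediate state (Kleinberg, Waggoner, and Weyl 2016; Gupta et al. 2019; Bowers and Waggoner 2024). The events $S_i$ make both a reduction to such a model and the intermediate indices unnecessary. They let us rely on the standard decision-tree fact that changing unobserved inputs does not change a run.

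The work of Bnaya et al. also has a journal version (Bnaya et al. 2015); see also the thesis of Fried (2014). We did not have access to the full text of these two works, and our description of the original proof refers to the conference paper. We know of no earlier proof of Corollary 1.

## Conclusions

On independently blocked disjoint paths, with no observation at the target, the optimality of the followers-committing policy comes down to one fact: a policy must pay for trying each path that would have won had it been open. This fact does not depend on the number of agents or on the order of their moves. The single-agent theorem, the repeated-task theorem and the interleaving conjecture thus have one common proof.
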